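# The Price of Universal Self-Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohri, Schneider and Wu showed that making a model coherent by Bregman projection improves it under the divergence used for the projection. They also showed that, in general, no single coherent model is an improvement under every divergence. We determine how close to universal improvement a mechanism can come. The *price* of a family of divergences is the smallest factor by which one coherent model can be guaranteed to match the baseline's error under the whole family.

For arbitrary generators and $k\ge2$ equivalent prompts, the price is exactly $2$ with two outputs and exactly $k$ with three or more. For generators of condition number $\kappa$ and at least nine outputs, it is $\Theta(\min\{k,\kappa^{3/4}\})$. If smoothness is assumed only away from the boundary of the simplex, as is needed to include the negative entropy, the price with three outputs is $\kappa^{4/7+o(1)}$. This last exponent follows from a sharp centerpoint theorem for thin parabolas, which we prove using a number-field construction and a one-sided incidence bound.

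## 1 Introduction

A model is *coherent* if it gives the same output distribution on equivalent prompts. Mohri, Schneider and Wu [1] proved that, when the ideal model is coherent, projecting a baseline onto the coherent models reduces its expected Bregman divergence from the ideal. No labels are needed.

The projection depends on the divergence, whereas a deployed model serves users with different losses. Sections 4.6 and 4.7 of [1] therefore ask for one model that is an improvement under a whole family. Averaging over equivalent prompts achieves this for jointly convex divergences, and impossibility results are given for broader families.

These results exclude the factor $1$. They leave open whether a small constant factor is attainable, especially under the strong convexity and smoothness assumptions used elsewhere in [1]. We answer this question as follows. Here $d$ is the number of outputs, $k\ge 2$ bounds the number of equivalent prompts, and $\kappa$ is the condition number.

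| Generators | Outputs | Optimal factor |
|---|---|---|
| Arbitrary | $d=2$ | $2$ |
| Arbitrary | $d\ge3$ | $k$ |
| Globally smooth | $d\ge9$ | $\Theta(\min\{k,\kappa^{3/4}\})$ |
| Smooth away from the boundary, $k$ unrestricted | $d=3$ | $\kappa^{4/7+o(1)}$ |
| Smooth away from the boundary, $k$ unrestricted | $d\ge4$ | between $\kappa^{1-3/(3d-2)-o(1)}$ and $O(\kappa^{1-1/d})$ |

The lower bounds apply to every mechanism, even one that knows the baseline and the prompt distribution exactly and may output any coherent model.

**Globally Smooth Generators (Section 3).** We begin with the usual notion of condition number.

- We compute the exact price when the condition number is unbounded (Section 3.1).
- We show that orbit averaging loses at most a factor $4\kappa^{3/4}$, without joint convexity (Section 3.2).
- We prove a matching lower bound with nine outputs (Section 3.3).

**Smoothness Away from the Boundary (Section 4).** To handle the negative entropy, Section 4.3 of [1] requires smoothness only on distributions bounded away from zero. We show that the price is then governed by a geometric question. Given a measure, how much mass can be guaranteed inside every thin paraboloid with a well-chosen focus?

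**A Centerpoint Theorem for Parabolas (Sections 5 and 6).** In the plane, the answer for parabolas of parameter $\delta$ is $\delta^{4/3+o(1)}$.

- We construct $\delta^{-4/3+o(1)}$ points such that every point of the plane is the focus of a parabola containing at most one of them (Section 5).
- We prove that this is optimal, using a random walk on pairs of scales (Section 6).

### 1.1 Related Work

**Coherence and Ensembling.** The closest results are those of [1]. Pooling adapted to a known scoring rule is studied by Neyman and Roughgarden [2]. Guarantees for averaged ensembles typically rest on convexity of the loss in the prediction [3], which Bregman divergences can lack [4]. Our factor $2$ for the median adapts the familiar bound for majority vote; see, for example, [5]. We know of no earlier determination of the optimal factor in terms of $\kappa$.

**Prediction for an Unknown Loss.** U-calibration [6] seeks one forecaster for all proper losses, and also distinguishes binary from multiclass outcomes. There, outcomes are observed and regret is additive. In our setting no outcomes are observed and the guarantee is multiplicative.

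**Incidence Geometry.** Cohen, Pohoata and Zakharov [7] proved that at most $\delta^{-3/2-o(1)}$ points in the unit square can each have a $\delta$-tube through them that avoids the others. Pohoata [8], building on [9], showed that this is sharp. Our regions are one-sided and widen with distance, which changes the exponent. Our construction must also handle every possible focus, including points outside the set.

From [8] we take the use of a trace condition in a totally real field, with the field norm providing separation. We combine it with Behrend's sphere argument [10] and a recursion in the spirit of Logunov and Zakharov [11]. From [7] we take phase-space rescaling, uniformization, and the pairing of a direction count with the high–low inequality of [12, 13]. Our random-walk argument replaces their analysis of Lipschitz branching functions. All incidence statements that we use are proved here.

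## 2 Preliminaries

This section defines the price and records a tool for building generators.

### 2.1 Notation and problem formulation

Let $\Delta_d$ be the simplex on $d$ outputs and $|\cdot|$ the Euclidean norm. A model is a map $\pi:\mathcal X\to\Delta_d$ on a finite set of prompts carrying a probability distribution. It is coherent if it is constant on the orbits of a given permutation $\Phi$ of $\mathcal X$. This is the finite-orbit setting of [1], and involutions have orbits of size at most two. For a convex generator $F$, write
$$B_F(p\|q)=F(p)-F(q)-\langle\nabla F(q),p-q\rangle .$$

**Definition 1 (Price).** The price of a family $\mathcal F$ at a baseline $\pi_0$ is the infimum of the $C$ for which some coherent $\hat\pi$ satisfies
$$\mathbb E_x\,B_F(\pi^*(x)\|\hat\pi(x))\le C\,\mathbb E_x\,B_F(\pi^*(x)\|\pi_0(x))$$
for all $F\in\mathcal F$ and all coherent $\pi^*$.

A function is *$\kappa$-smooth* if its gradient is $\kappa$-Lipschitz. We consider three worst-case prices.

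- $P_d(\infty,k)$ is the supremum over instances with orbits of size at most $k$, for all differentiable convex $F$ on $\mathbb R^d$.
- $P_d(\kappa,k)$ is the same supremum for the $F$ that are $1$-strongly convex and $\kappa$-smooth on $\mathbb R^d$.
- For $0<\alpha<1/d$, let $S_\alpha=\{q\in\Delta_d:\min_i q_i\ge\alpha\}$. Then $P^{\rm loc}_{d,\alpha}(\kappa)$ is the supremum over baselines with values in $S_\alpha$ and orbits of any size. The generators are $1$-strongly convex on $\Delta_d$ and $\kappa$-smooth on $S_\alpha$.

In the last case, derivatives are taken in the affine hull of $\Delta_d$, and $B_F(p\|q)=\infty$ where $F$ has no gradient at $q$. This family contains the negative entropy when $\kappa\ge1/\alpha$. All our lower bounds use strongly convex $C^1$ generators on the whole space, which are Legendre.

On one orbit, the baseline defines a finitely supported probability measure $\mu$ on $\Delta_d$, and a coherent model is a point. Upper bounds can be summed over orbits, and lower bounds need only one orbit. The problem is therefore to choose $z$, given $\mu$, so that
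$$B_F(p\|z)\le C\,\mathbb E_{q\sim\mu}B_F(p\|q)\qquad\text{for all }F\in\mathcal F,\ p\in\Delta_d. \tag{1}$$
Rescaling space by $F\mapsto r^2F(\cdot/r)$ preserves condition numbers and ratios of divergences.

### 2.2 Smoothing a generator

**Lemma 2 (Divergence of a Moreau envelope).** Let $G_0\ge0$ be convex and $\Lambda$-Lipschitz, with $G_0(p)=0$. Then $G(x)=\min_u\{G_0(u)+\frac12|x-u|^2\}$ is convex and $1$-smooth. For every $x$, there is an affine function $a$, supporting $G_0$ at a point within distance $\Lambda$ of $x$, such that
$$B_G(p\|x)=-a(p)+\tfrac12|\nabla a|^2 .$$

*Proof.* It is standard [14] that $G$ is convex and $1$-smooth, and that the minimizer $u$ satisfies $g:=\nabla G(x)=x-u\in\partial G_0(u)$. Hence $|x-u|\le\Lambda$. Take $a=G_0(u)+\langle g,\cdot-u\rangle$. Since $G(p)=0$, we have $B_G(p\|x)=-G_0(u)-\frac12|g|^2-\langle g,p-u-g\rangle$, which is the stated formula. ∎

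## 3 Globally Smooth Generators

We first let the condition number grow with the orbit size fixed. We then find the dependence on both parameters.

### 3.1 The exact price without a conditioning bound

**Theorem 3 (Two outputs versus three).** For $k\ge2$,
$$P_d(\infty,k)=\lim_{\kappa\to\infty}P_d(\kappa,k)=\begin{cases}2,&d=2,\\ k,&d\ge3.\end{cases}$$

*Proof.* Choosing the heaviest atom of $\mu$ gives (1) with $C=k$. For $d=2$, choose a median $z$. By convexity, $B_F(p\|\cdot)$ is nondecreasing along rays from $p$. At least half the mass lies at or beyond $z$ as seen from $p$, so $C=2$ suffices.

For the lower bounds we use $F=\frac12|\cdot|^2+(\kappa-1)G$, with $G$ from Lemma 2. The quadratic part contributes at most $1$ to each divergence and becomes negligible as $\kappa\to\infty$.

For $d=2$, let $\mu$ be uniform on $q_1=(0,1)$ and $q_2=(1,0)$. By symmetry assume $z_1\ge\frac12$. Take $p=q_1$ and $G_0=\frac18(x_1-\frac14)_+$. Then $B_G(p\|z)=B_G(p\|q_2)>0=B_G(p\|q_1)$, which gives the ratio $2$.

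For $d\ge3$, let $\mu$ be uniform on $q_i=(\frac i{2k},\frac14,\frac34-\frac i{2k},0,\dots,0)$, $1\le i\le k$. Given $z$, put $c=\min\{z_1,\frac12\}$ and $t(x)=\pm(x_2-\frac14)$, with the sign chosen so that $t(z)\ge0$. Choose $p\in\Delta_d$ with $p_1=c$ and $t(p)=-\frac14$. For $\delta<1/(20k)$, let
$$G_0(x)=\delta\max\{0,\ c-x_1,\ x_1-z_1,\ t(x)+3\delta\}.$$
Within distance $\delta$ of $z$, only the last piece is active. Thus $B_G(p\|z)\ge\delta(\frac14-3\delta)$.

If $|\frac i{2k}-c|>5\delta$, the piece active within distance $\delta$ of $q_i$ vanishes at $p$, so $B_G(p\|q_i)=\delta^2/2$. At most one index remains. For it, every active piece is at least $-\delta/4$ at $p$, because the third piece can be active only if $z_1\le\frac12+\delta$. Therefore $\mathbb E\,B_G(p\|q)\le\delta/(4k)+\delta^2/2$. Let $\kappa\to\infty$ and then $\delta\to0$. ∎

With three or more outputs, no mechanism has a better worst-case guarantee than copying the prediction at the most likely prompt. For involutions, the exact price is $2$.

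### 3.2 A guarantee for orbit averaging

**Theorem 4 (Averaging without joint convexity).** If $F$ is $1$-strongly convex and $\kappa$-smooth on $\mathbb R^d$, then $z=\mathbb E\,q$ satisfies (1) with $C=4\kappa^{3/4}$.

*Proof.* Translate and subtract an affine function so that $p=0$, $F(0)=0$ and $\nabla F(0)=0$. Write $\beta=\mathbb E\,B_F(0\|q)$, $g_q=\nabla F(q)$ and $g=\nabla F(z)$. Strong convexity and smoothness give $\mathbb E|q|^2\le2\beta$ and $\mathbb E|g_q|^2\le2\kappa\beta$ [15, Section 2.1]. Co-coercivity of $\nabla F$ and $\mathbb E(q-z)=0$ give
$$\mathbb E|g_q-g|^2\le\kappa\,\mathbb E\langle g_q-g,q-z\rangle=\kappa\,\mathbb E\langle g_q,q-z\rangle\le2\kappa^{3/2}\beta .$$
Hence $|g|\le(\kappa^{1/2}+\kappa^{3/4})\sqrt{2\beta}$. Since $F\ge0$ and $|z|\le\sqrt{2\beta}$, we get $B_F(0\|z)\le\langle g,z\rangle\le4\kappa^{3/4}\beta$. ∎

### 3.3 A matching lower bound

**Theorem 5 (The exponent $3/4$ is optimal).** For $d\ge9$, $P_d(\kappa,k)=\Theta(\min\{k,\kappa^{3/4}\})$, with absolute constants.

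*Proof.* The upper bound has been proved. For the lower bound, rescale so that the simplex contains the ball of radius $2$ in a subspace $\mathbb R^7\times\mathbb R$, with coordinates $(y,t)$. Our functions $G$ depend only on these coordinates.

For small $\delta$, let $\mu$ be uniform on a maximal $\sqrt\delta$-separated subset of $\{|y|=1,\ t=0\}$. It has $\Theta(\delta^{-3})$ atoms. By volume comparison, a cap $\{\langle y,e\rangle\ge1-r\}$ with $|e|=1$ and $r\ge\delta$ has mass $O(r^3)$.

For every $z$, we find $p$ and $G$ with
$$B_G(p\|z)\ge\delta/2,\qquad \mathbb E\,B_G(p\|q)=O(\delta^4). \tag{2}$$
Write the coordinates of $z$ as $(y_0,t_0)$, where $y_0=(1-\tau)e$, $|e|=1$ and $\tau\le1$. By symmetry assume $t_0\ge0$.

*Case 1: $\tau\le100\delta$.* Take $p=0$ and $G_0=\delta(\langle y,e\rangle-1+102\delta)_+$. Lemma 2 gives $B_G(p\|z)\ge\delta/2$. It also shows that $B_G(p\|q)\le2\delta$, and that $B_G(p\|q)=0$ outside the cap with $r=103\delta$. This proves (2).

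*Case 2: $\tau>100\delta$.* Take $p=(y_0,-1)$. Let $\xi=\langle y-y_0,e\rangle$, let $\eta$ be the distance from $y$ to the line $\mathbb Re$, and let $\lambda=100\delta^2/\tau<\delta$. Define
$$\psi=\lambda(\xi+\sqrt\tau\,\eta)_+,\qquad \ell=\tfrac12\lambda\xi+\delta t+9\delta^2,\qquad G_0=\max\{\psi,\ell\}.$$
Then $G_0(p)=0$, and both $\psi$ and $\ell$ are $2\delta$-Lipschitz. Their difference changes by at most $8\delta^2$ over distance $2\delta$. At $z$ we have $\ell-\psi\ge9\delta^2$, so $B_G(p\|z)\ge-\ell(p)\ge\delta/2$.

Now take an atom $q=(y,0)$ and put $r=1-\langle y,e\rangle$. Then $\xi=\tau-r$ and $\eta^2=r(2-r)$. If $|\xi|\le\tau/2$, then $\eta^2\ge\tau/4$. Consequently, at every atom,
$$\psi-\tfrac12\lambda\xi\ge\tfrac12\lambda\max\{|\xi|,\sqrt\tau\,\eta\}\ge\lambda\tau/4=25\delta^2 .$$
So only $\psi$ is active within distance $2\delta$ of $q$. Its supporting functions vanish at $p$ and have slope at most $\sqrt2\lambda$. Hence $B_G(p\|q)\le\lambda^2$.

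If $r>6\tau$, then $\xi+\sqrt\tau\eta\le\tau-r+\sqrt{2\tau r}<-\tau$. In that case $\psi$ vanishes within distance $3\delta$ of $q$, and $B_G(p\|q)=0$. Thus $\mathbb E\,B_G(p\|q)=O(\lambda^2\tau^3)=O(\delta^4)$, which proves (2).

The generator $F=\frac12|\cdot|^2+\delta^{-4}G$ now gives the ratio $\Omega(\delta^{-3})$. Choose $\delta^{-3}$ to be a small constant times $\min\{k,\kappa^{3/4}\}$. When this minimum is bounded, it suffices that the price is at least $1$, as one interior atom and the squared distance show. ∎

For $d\ge9$ and large orbits, the orbit average of [1] is therefore optimal among all mechanisms up to a constant factor.

## 4 Smoothness Away from the Boundary

This section states our main theorem and reduces it to two results in plane geometry.

**Theorem 6 (The exponent $4/7$).** Fix $d\ge3$ and $0<\alpha<1/d$. As $\kappa\to\infty$,
$$\kappa^{1-\frac3{3d-2}-o(1)}\le P^{\rm loc}_{d,\alpha}(\kappa)\le O\big(\kappa^{1-\frac1d}\big).$$
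For three outputs the lower bound is sharp:
$$P^{\rm loc}_{3,\alpha}(\kappa)=\kappa^{4/7+o(1)}.$$

For a unit vector $v$, define the solid paraboloid with focus $z$ by
$$U_\delta(z,v)=\{x:\ |x-z|-\langle x-z,v\rangle\le\delta\}.$$
If $x-z=tv+x^\perp$ with $x^\perp\perp v$, the condition reads $|x^\perp|^2\le2\delta t+\delta^2$.

**Theorem 7 (A set with no deep focus).** For every $\varepsilon>0$ and all small $\delta$, the unit disc contains a finite set $Z$ with $|Z|\ge\delta^{-4/3+\varepsilon}$ and the following property. Every $z\in\mathbb R^2$ has a direction $v$ such that $U_\delta(z,v)$ contains at most one point of $Z$, and any such point is within $\delta^{1-\varepsilon}$ of $z$.

**Theorem 8 (Centerpoints for parabolas).** For every $\varepsilon>0$ and all small $\delta$, every finitely supported probability measure $\mu$ on the unit disc has an atom $z$ with $\mu(U_\delta(z,v))\ge\delta^{4/3+\varepsilon}$ for all $v$.

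### 4.1 Paraboloids and Bregman divergences

The next two lemmas show that a large error at $z$ forces a large error throughout a paraboloid, and need not force one anywhere else.

**Lemma 9 (Error spreads to a paraboloid).** Let $F$ be convex on $\Delta_d$ and $\kappa$-smooth on $S_\alpha$. Let $z,q\in S_\alpha$, $p\in\Delta_d\setminus\{z\}$ and $v=(z-p)/|z-p|$. If $q\in U_\delta(z,v)$, then
$$B_F(p\|z)\le B_F(p\|q)+\tfrac12\kappa\delta|z-p| .$$

*Proof.* The difference of the two divergences depends only on $F|_{S_\alpha}$. By continuity and mollification, we may assume that $z,q$ are interior to $S_\alpha$ and that $F$ is $C^2$ near $[z,q]$.

Put $w=q-z$ and $x_s=z+sw$. Since $\|\nabla^2F-\frac\kappa2I\|\le\frac\kappa2$,
$$\frac{d}{ds}B_F(p\|x_s)=\langle\nabla^2F(x_s)(x_s-p),w\rangle\ge-\frac\kappa2\big(|x_s-p||w|-\langle x_s-p,w\rangle\big).$$
The bracket is nonincreasing in $s$ and is at most $\delta|z-p|$ at $s=0$. Integrate over $[0,1]$. ∎

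**Lemma 10 (Error confined to a paraboloid).** Let $z\in S_\alpha$, let $v$ be a unit vector tangent to the simplex, and let $0<\epsilon\le\delta\le\alpha/4$. There exist $p\in\Delta_d$ and a convex $C^1$ function $G$, which is $(40/\alpha)$-smooth on $S_\alpha$, such that
$$B_G(p\|z)\ge\alpha\delta/4,\qquad B_G(p\|q)\le2\epsilon+5\delta\,\mathbf 1[q\in U_{2\delta}(z,v)]\quad(q\in S_\alpha).$$

*Proof.* Choose $R>0$ so that $p=z-Rv$ lies on the boundary of the simplex. Every point of $S_\alpha$ is at distance between $\alpha$ and $\sqrt2$ from $p$. Define
$$t=\langle x-z,v\rangle,\quad \rho=|x-p|-\langle x-p,v\rangle,\quad A=\delta(t+\delta)-\rho,\quad H=\delta(t+2\delta).$$
Put $\tau=A/H$ where $A>0$, and $\tau=0$ elsewhere. Where $A>0$, we have $H\ge\max\{A,\rho,\delta^2\}$.

The function $G=\tau^3H+3\rho$ is $C^2$ away from $p$ and equals $3\rho$ near $p$. With $w=(1-\tau)\delta v-\nabla\rho$,
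$$\nabla^2G=\frac{6\tau}{H}\,ww^{\top}+3(1-\tau^2)\nabla^2\rho\succeq0,$$
where the first term is zero if $\tau=0$. On $S_\alpha$ we have $|\nabla\rho|^2=2\rho/|x-p|\le2\rho/\alpha$ and $\|\nabla^2\rho\|\le1/\alpha$. Thus $\|\nabla^2G\|\le12+27/\alpha\le40/\alpha$ there.

To remove the kink at $p$, replace $|x-p|$ by $|x-p|^2/(2\epsilon)+\epsilon/2$ on the ball of radius $\epsilon$ about $p$. On that ball $\tau=0$, so the result is convex and $C^1$. Homogeneity of $\rho$ about $p$ gives, for $x\in S_\alpha$,
$$B_G(p\|x)=\tfrac32\epsilon+\delta\big[3\tau^2(R-\delta)-2\tau^3(R-2\delta)\big].$$
At $z$ we have $\tau=\frac12$, which gives the first bound. If $\tau>0$ at $x\in S_\alpha$, then $|x^\perp|^2\le2\sqrt2\,\rho\le4\delta(t+\delta)$, so $x\in U_{2\delta}(z,v)$. This gives the second bound. ∎

### 4.2 Proof of Theorem 6

Write $n=d-1$.

*Upper bounds.* Suppose that every finitely supported probability measure on the unit ball of $\mathbb R^n$ has an atom whose $\delta$-paraboloids all have mass at least $\gamma$. Pigeonholing into cubes of diameter $\delta/2$ gives $\gamma=\Omega(\delta^n)$. For $n=2$, Theorem 8 gives $\gamma=\delta^{4/3+\varepsilon}$.

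Let $\mu$ have mean $\bar q$ and variance $\sigma^2=\mathbb E|q-\bar q|^2$. The case $\sigma=0$ is trivial. Otherwise, the ball of radius $2\sigma$ about $\bar q$ has mass at least $3/4$. It therefore contains an atom $z$ with $\mu(U_{2\sigma\delta}(z,v))\ge3\gamma/4$ for all $v$.

Let $\beta=\mathbb E\,B_F(p\|q)$. Strong convexity gives $\beta\ge\frac12(\sigma^2+|\bar q-p|^2)$, and hence $\sigma|z-p|\le5\beta$. Averaging Lemma 9 over the paraboloid yields
$$B_F(p\|z)\le\Big(\frac4{3\gamma}+5\kappa\delta\Big)\beta .$$
Take $\delta=\kappa^{-1/d}$ in general, and $\delta=\kappa^{-3/7}$ when $d=3$.

*Lower bound.* Consider the uniform measure on $Z\times(\delta\mathbb Z\cap[0,1])^{n-2}$, with $Z$ from Theorem 7. Given $z\in\mathbb R^n$, choose $v$ in the first two coordinates by applying that theorem to the planar projection of $z$. All atoms in $U_\delta(z,v)$ lie over one point of $Z$, and are within $2\delta^{1-\varepsilon}$ of $z$. Their mass is $O(\delta^a)$, where $a=n-\frac23-(n-1)\varepsilon$.

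Let $c$ be the center of the simplex, and fix $r_0$ so that the ball of radius $2r_0$ about $c$ lies in $S_\alpha$. After rescaling space and $\delta$ by constants, we obtain a measure $\mu$ on the ball of radius $r_0$ such that every $z$ has a $v$ with $\mu(U_{2\delta}(z,v))=O(\delta^a)$.

If $z\notin S_\alpha$, take $p=c$ and $F=\frac12|x|^2+\frac{\kappa-1}2(|x-c|-r_0)_+^2$. The ratio in (1) is then $\Omega(\kappa)$.

If $z\in S_\alpha$, apply Lemma 10 with $\epsilon=\delta/\kappa$, and take $F=\frac12|x|^2+\frac{\alpha}{40}(\kappa-1)G$. The ratio is
$$\Omega\Big(\frac{\kappa\delta}{1+\kappa\delta^{1+a}}\Big).$$
Choosing $\delta=\kappa^{-1/(1+a)}$ gives $\Omega(\kappa^{a/(1+a)})$. As $\varepsilon\to0$, the exponent tends to $1-3/(3d-2)$. ∎

The mechanism attaining $4/7$ selects one of the baseline's predictions. Averaging cannot attain this exponent. To see this, work on a line, rescaled to fit in $S_\alpha$. Let $p=0$, and let $q=1+4/\delta$ with probability $\delta^2$ and $q=1$ otherwise. Apply Lemma 2 to $G_0=\delta(x-1-2\delta)_+$, and put $F=\frac12x^2+\delta^{-3}G$. The baseline has error $O(1)$, whereas its mean has error $\Omega(\delta^{-2})=\Omega(\kappa^{2/3})$.

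## 5 A Set with No Deep Focus

We prove Theorem 7. We first build a set in which each point has many lines that miss the other points. We then use those lines to place a smaller configuration at each point.

### 5.1 One level

Fix a totally real number field $K\subset\mathbb R$ of large degree $\nu$, such as a real cyclotomic field. Let $\mathcal O$ be its ring of integers. It is a lattice of rank $\nu$ for the Euclidean norm $\|a\|^2=\operatorname{Tr}(a^2)$. We have $|a|\le\|a\|$ and $\|ab\|\le\|a\|\|b\|$.

A nonzero $a\in\mathcal O$ has field norm of absolute value at least $1$. Hence $\|a\|\ge1$ and $|a|\ge\|a\|^{1-\nu}$. In particular, for fixed $C$ and large $A$,
$$a\in\mathcal O,\quad \|a\|\le CA^3,\quad |a|\le4A^{-3\nu}\quad\Longrightarrow\quad a=0. \tag{3}$$
Write $L_s(x,y)=y-sx$.

**Lemma 11 (Many free slopes).** For large $A$, there is a set $S\subset\mathcal O^2$ of at least $A^{4\nu-22}$ points $(x,y)$, all with $\|x\|\le A$ and $\|y\|\le A^3$, such that:

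1. If $u=(x,y)$ and $u'$ are distinct points of $S$, then $L_s(u)\ne L_s(u')$ whenever $s=\Lambda x+s'$, with $\Lambda$ a positive integer, $s'\in\mathcal O$ and $\|s'\|<\Lambda/2$.
2. Let $z\in\mathbb R^2$ and $\tau\le A^{-3\nu}$. If $L_s(z)$ is within $\tau$ of $L_s(S)$ for each $s\in\{-1,0,1\}$, then some point of $S$ is within $2\tau$ of $z$ in each coordinate.

*Proof.* There are $\Theta(A^{4\nu})$ pairs with $\|x\|\le A$ and $\|y\|\le A^3$. On them, the integer vector
$$\big(\operatorname{Tr}y,\ \|y\|^2,\ \|y-x\|^2,\ \|y+x\|^2\big)$$
takes $O(A^{21})$ values. Let $S$ be the full level set in $\mathcal O^2$ of the most frequent value. By the parallelogram law, $\|x\|$ is also constant on $S$. The size and norm bounds follow.

For part 1, write $u'=(x',y')$. The claim is clear if $x'=x$. Otherwise, since $\|x'\|=\|x\|$ and $\operatorname{Tr}y'=\operatorname{Tr}y$,
$$\operatorname{Tr}\big(L_s(u')-L_s(u)\big)\ge\tfrac\Lambda2\|x'-x\|^2-\|s'\|\,\|x'-x\|>0 .$$

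For part 2, choose $c_s\in L_s(S)$ within $\tau$ of $L_s(z)$. Then $|c_1+c_{-1}-2c_0|\le4\tau$, so this element is zero by (3). The point $u=(c_0-c_1,c_0)$ thus satisfies $L_s(u)=c_s$ for all three slopes. Each equation defining $S$ involves only one of these three values, so $u\in S$. It is within $2\tau$ of $z$ in each coordinate. ∎

### 5.2 Proof of Theorem 7

For $z=(x_0,y_0)$, define the sheared parabola
$$V^\pm_\delta(z,s)=\big\{(x,y):\ (L_s(x,y)-L_s(z))^2\le\delta(\pm(x-x_0)+\delta)\big\}.$$
These sets increase with $\delta$. Fix the number of levels, and let $R$ be a large integer. Implied constants may depend on $K$ and the number of levels. Put
$$A_\ell=R^{2^\ell},\qquad\delta_\ell=A_\ell^{-6\nu-22},\qquad N_\ell=A_1\cdots A_\ell=A_\ell^{2-2^{1-\ell}}.$$

**Claim.** There is a set $Z_\ell\subset[-1,1]^2$ with $|Z_\ell|\ge N_\ell^{4\nu-22}$ and the following property. Every $z\in\mathbb R^2$ has a sign and a slope $s\in\mathcal O$, with $\|s\|\le4^\ell A_\ell^2$, for which $V^\pm_{\delta_\ell}(z,s)$ contains at most one point of $Z_\ell$. Any such point is within $N_\ell^{-3\nu}$ of $z$.

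For $\ell=0$, take $Z_0=\{0\}$, $s=0$ and the sign of $x_0$.

For $\ell\ge1$, put $A=A_\ell$, $\lambda=A^{-3\nu-7}$ and $\Lambda=3\cdot4^{\ell-1}A$. Take $S$ from Lemma 11. For $u=(x,y)\in S$, define
$$T_u(a,b)=u+\lambda\,(a,\ b+\Lambda xa).$$
Let $Z^*=\bigcup_{u\in S}T_u(Z_{\ell-1})$ and $Z_\ell=Z^*/(2A^3)$. Each copy lies within $O(\lambda A^2)$ of its point $u$. The copies are therefore disjoint by (3), which gives the size bound.

We work with $Z^*$ and the parameter $\delta^*=2A^3\delta_\ell$. Since $A_{\ell-1}=\sqrt A$,
$$\delta^*\le\lambda\delta_{\ell-1}=A^{-6\nu-18}\le\lambda^2 .$$
If $|x_0|>4A^3$, the parabola with slope $0$ pointing away from the origin misses $Z^*$. Assume then that $|x_0|\le4A^3$. For every slope $|s|\le4^\ell A^2$,
$$V^\pm_{\delta^*}(z,s)\text{ meets the copy at }u\quad\Longrightarrow\quad|L_s(u)-L_s(z)|\le\tau:=\lambda A^3. \tag{4}$$
Indeed, at a common point, $L_s$ is within $O(\lambda A^2)$ of $L_s(u)$ and within $\lambda\sqrt{7A^3}$ of $L_s(z)$.

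If one of the slopes $-1,0,1$ gives an empty parabola, we are done. Otherwise, (4) and Lemma 11(2) give $u=(x,y)\in S$ within $2\tau$ of $z$ in each coordinate. Apply the induction hypothesis to $T_u^{-1}z$, obtaining a sign and a slope $s'$ with $\|s'\|\le4^{\ell-1}A<\Lambda/2$. Set $s=\Lambda x+s'$. Then $\|s\|\le4^\ell A^2$, and
$$V^\pm_{\delta^*}(z,s)\subseteq V^\pm_{\lambda\delta_{\ell-1}}(z,s)=T_u\big(V^\pm_{\delta_{\ell-1}}(T_u^{-1}z,s')\big).$$
So our parabola contains at most one point of the copy at $u$. Since $T_u$ is $\lambda A^3$-Lipschitz, that point satisfies the distance bound after division by $2A^3$.

If the parabola met another copy, at $u'$, then (4) would give
$$|L_s(u')-L_s(u)|\le\tau+2\tau(1+|s|)\le A^{-3\nu}.$$
This difference belongs to $\mathcal O$ and has $\|\cdot\|$-norm $O(A^3)$. It is therefore zero by (3), contradicting Lemma 11(1). The claim follows.

It remains to pass from $V$ to $U$. Put $w=\sqrt{1+s^2}$ and $v=\pm(1,s)/w$. A point of $U_\delta(z,v)$ with axial coordinate $t$ and transverse coordinate $e$ satisfies $e^2\le2\delta T$, where $T=t+\delta/2$. Hence $|e|\le T/(2w)+w\delta$, and
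$$\pm(x-x_0)\ge t/w-|e|\ge T/(2w)-2w\delta,\qquad (L_s(x,y)-L_s(z))^2=w^2e^2\le2w^2\delta T .$$
Thus $U_\delta(z,v)\subseteq V^\pm_{4w^3\delta}(z,s)$. As $w=O(A_\ell^2)$, the claim applies to $U_\delta$ for all $\delta\le A_\ell^{-6\nu-32}$.

As $\nu,\ell\to\infty$,
$$\frac{(4\nu-22)(2-2^{1-\ell})}{6\nu+32}\to\frac43,\qquad\frac{3\nu(2-2^{1-\ell})}{6\nu+32}\to1 .$$
Fix $\nu$ and $\ell$ large in terms of $\varepsilon$. For small $\delta$, choose the largest $R$ with $A_\ell^{-6\nu-32}\ge2\delta$, and take $Z=Z_\ell/2$. ∎

## 6 Existence of a Deep Focus

We prove Theorem 8 by bounding configurations whose points avoid one another's parabolas. We compare the number of points in a cell with the numbers in two kinds of smaller cells, and iterate the comparison along a random walk.

For $\omega=(x,y,\theta)$ and $\omega'=(x',y',\theta')$, let $e(\omega,\omega')=y'-y-\theta(x'-x)$.

**Theorem 12 (One-sided packing bound).** Let $X\subset[0,1)^3$ satisfy
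$$|e(\omega,\omega')|\ge\max\big\{\delta,\sqrt{\delta(x'-x)}\big\} \tag{5}$$
for all distinct $\omega,\omega'\in X$ with $x'\ge x$. Then $|X|\le C_\varepsilon\delta^{-4/3-\varepsilon}$ for every $\varepsilon>0$.

*Proof of Theorem 8 from Theorem 12.* Suppose that each atom $z$ has a direction $v_z$ with $\mu(U_\delta(z,v_z))<\gamma:=\delta^{4/3+\varepsilon}$. Draw $N=\lfloor1/(2\gamma)\rfloor$ independent samples. The expected number of ordered pairs in which one sample lies in the other's parabola is at most $N/2$. By deletion, there are $N/2$ points with no such pair.

Keep those whose directions lie in the most popular arc of length $\pi/4$. Rotate, shrink by a factor $3$ and translate, so that the points lie in $[0,1)^2$ and the directions are proportional to $(1,\theta)$ with $\theta\in[0,1)$. For $x'\ge x$, the displacement $z'-z$ equals $(x'-x)(1,\theta)+(0,e)$. Therefore
$$\delta/3<|z'-z|-\langle z'-z,v_z\rangle\le\min\Big\{2|e|,\ \frac{e^2}{2(x'-x)}\Big\}.$$
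This gives (5) with parameter $\delta/6$. For small $\delta$, it contradicts Theorem 12 applied with $\varepsilon/2$. ∎

### 6.1 Three tools

The first two lemmas are versions of standard tools used in [7], and are proved in Appendix A.

**Lemma 13 (Uniformization).** Given $K$ partitions of a finite set $X$, let $L=\lfloor\log_2|X|\rfloor+1$. There is a subset of size at least $|X|/(2L^K)$ on which the nonempty parts of each partition have equal sizes up to a factor $4KL^K$.

For a finite $Y\subset[0,1)^3$, let $n_P(t)$ be the largest number of elements whose points $(x,y)$ lie in one half-open axis-parallel square of side $t$. Define $n_L(t)$ in the same way using the line parameters $(\theta,y-\theta x)$. Put
$$W(t)=t^{-3/2}\sqrt{n_P(t)\,n_L(t)} .$$

**Lemma 14 (High–low inequality).** Let $\psi$ be smooth and compactly supported, with integral zero. For $A,A'\subseteq Y$ and $0<t\le1$,
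$$\Big|\frac1t\sum_{\omega\in A,\ \omega'\in A'}\psi\big(e(\omega,\omega')/t\big)\Big|\le C_\psi\sqrt{|A||A'|}\;W(t).$$

**Lemma 15 (Two walks rarely meet).** A walk on $\mathbb Z_{\ge0}^2$ starts at the origin. At each site of an active set $\mathcal A$, it adds a prescribed integer $s(i,j)\ge1$ to one coordinate, chosen by a fair coin. It stops on leaving $\mathcal A$. Suppose that $i+j\le2m$ throughout. If $p(i,j)$ is the probability of visiting $(i,j)$, then for $0<\eta<1$,
$$\sum_{\mathcal A}p(i,j)^2\le8\eta m+2(4m)^{1-\eta}.$$
In particular, the sum is $o(m)$, uniformly over all such walks.

*Proof.* The sum is the expected number of active sites visited by both of two independent copies. Move the copies together when they occupy the same active site. Otherwise, move an unstopped copy with the least value of $i+j$. The first copy to reach a common site then waits for the second, so each common active site produces a joint move.

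Let $D=(i-j)-(i'-j')$, where $(i,j)$ and $(i',j')$ are the two positions. A joint move increases $|D|^{1-\eta}$ by at least $\frac12$ in expectation. A single move changes $D$ by $\pm s$, and for every integer $w\ge0$,
$$\tfrac12\big(|w+s|^{1-\eta}+|w-s|^{1-\eta}\big)\ge w^{1-\eta}-\eta s .$$
Indeed, for $w\ge1$ the left side is concave in $s$ on $[0,w]$, falls by $(1-2^{-\eta})w^{1-\eta}\le\eta w$ over that interval, and increases afterwards. The total length of all moves is at most $4m$, and $|D|\le4m$. Summing the expected increments proves the bound. ∎

### 6.2 Cells and rescaling

Fix integers $b\ge1$ and $m>b$. Let $M$ be the least power of two with $M^{-m}\le\delta$. We may assume that $M$ is large in terms of $b$ and $m$, and we use (5) with parameter $M^{-m}$. The points $(x,y)$ are then $M^{-m}/2$-separated, so $|X|=O(M^{2m})$.

Write $\theta_j=M^{-j}\lfloor M^j\theta\rfloor$. For $0\le i,j\le2m$, an *$(i,j)$-cell* is a nonempty level set in $X$ of
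$$\big(\lfloor M^ix\rfloor,\ \lfloor M^j\theta\rfloor,\ \lfloor M^{i+j}(y-\theta_jx)\rfloor\big).$$
Its *subcells* are the nonempty sets obtained by also fixing $\lfloor M^{j+b}\theta\rfloor$. By Lemma 13, we may pass to a subset of size at least $|X|/M$ in which, for each $(i,j)$, all cells have equal sizes up to a factor $M$, and so do all subcells.

Let $M^{h(i,j)}$ be the largest size of an $(i,j)$-cell, and let $D(i,j)$ be the largest number of subcells in one. Cells are nested as $i$ increases. Hence $D(i,j)$ is nonincreasing in $i$, and it lies in $[1,M^b]$. By telescoping,
$$I(i,j):=\log_M\frac{D(i,j)}{D(i+b,j)}\ge0,\qquad\sum_{i=0}^mI(i,j)\le b^2. \tag{6}$$

We rescale an $(i,j)$-cell to a set $Y\subset[0,1)^3$ by taking the fractional parts of $M^ix$, $M^{i+j}(y-\theta_jx)$ and $M^j\theta$. This multiplies $e$ by $M^{i+j}$. With $r=m-i-2j$, condition (5) becomes
$$|e|\ge\max\big\{M^{i+j-m},\ \sqrt{M^{-r}(x'-x)}\big\}. \tag{7}$$

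**Lemma 16 (Terminal cells).** If $-b-1\le r<b$, then $h(i,j)\le m-i-j+2b+2$.

*Proof.* By (7), $|e|\ge M^{-b}(x'-x)$. Split the slopes of $Y$ into $2M^b$ equal intervals. Within an interval with left endpoint $\vartheta$, the values $y-\vartheta x\in(-1,1)$ of two elements differ by at least $|e|/2\ge M^{i+j-m}/2$. Thus $|Y|\le2M^b(4M^{m-i-j}+1)$. The bound follows because $m-i-j\ge-b-1$. ∎

**Lemma 17 (One step).** If $r\ge b$, there is an integer $s$ with $b\le s\le(r+b+1)/2$ such that
$$h(i,j)\le\tfrac12\big[h(i+s,j)+h(i,j+s)\big]+\tfrac32s+I(i,j)+5 .$$

*Proof.* Rescale a largest cell to $Y$. Put $\rho=M^{-b}$ and $I=I(i,j)$, and call $\lfloor x/\rho\rfloor$ the *column* of $\omega$.

*Many forward incidences at scale $\rho$.* The nonempty grid squares $Q$ of side $\rho$ are $(i+b,j)$-cells. Let $w(Q)$ count the elements over $Q$. Let $w(Q,J)$ count those with slope in the grid interval $J$ of length $\rho$. Uniformity gives
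$$w(Q)\ge M^{-2}D(i+b,j)\,w(Q,J). \tag{8}$$

At most $D(i,j)$ intervals $J$ occur in $Y$. For each one, sort the squares into at most $2/\rho$ strips according to $\lfloor(y_Q-\theta_Jx_Q)/\rho\rfloor$. Here $(x_Q,y_Q)$ is the lower left corner of $Q$, and $\theta_J$ is the left endpoint of $J$. If $\omega$ has slope in $J$ and $\omega'$ lies over a square in the same strip, then $|e(\omega,\omega')|\le4\rho$.

Call $(\omega,\omega')$ *forward* if $|e|\le4\rho$ and the column of $\omega'$ is at least that of $\omega$. Each interval and strip contribute at least $\sum w(Q,J)w(Q')$ forward pairs, where the sum is over squares of the strip with $Q'$ weakly to the right of $Q$. By (8) and symmetry, this is at least
$$\tfrac12M^{-2}D(i+b,j)\Big(\sum_Qw(Q,J)\Big)^2.$$
By Cauchy–Schwarz over intervals and strips, there are at least $\frac14M^{-2-I}\rho|Y|^2$ forward pairs.

*Removing nearby pairs.* Forward pairs in equal or adjacent columns number $O(|Y|n_P(\rho))$. Splitting a square by slope shows that $n_P(\rho)=O(n_L(\rho)/\rho)$. These pairs therefore number $O(\rho|Y|W(\rho))$.

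Fix a smooth $\phi$ with $\mathbf 1_{[-4,4]}\le\phi\le\mathbf 1_{[-5,5]}$. Let $T(t)=t^{-1}\sum\phi(e/t)$, summed over pairs in which the column of $\omega'$ exceeds that of $\omega$ by at least two. We have shown that
$$\tfrac14M^{-2-I}|Y|^2\le T(\rho)+O(|Y|W(\rho)). \tag{9}$$
These pairs have $x'-x\ge\rho$. So (7) gives $T(M^{-s^*})=0$ for $s^*=\lceil(r+b)/2\rceil+1$.

*Finding a scale where the count changes.* The pairs in $T$ are defined by an inequality between two integers, $\text{column}(\omega)+1<\text{column}(\omega')$. Classify them by the highest binary digit at which these integers differ, and then by the common higher digits. For each of the $O(b\log M)$ digit positions, this gives products $A_u\times A'_u$, with the $A_u$ pairwise disjoint and the $A'_u$ pairwise disjoint.

Apply Lemma 14 with $\psi(x)=\phi(x)-2\phi(2x)$, and use $\sum_u\sqrt{|A_u||A'_u|}\le|Y|$. This gives
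$$|T(t)-T(t/2)|=O(b\log M)\,|Y|\,W(t).$$
Sum over the $O(m\log M)$ dyadic scales in $(M^{-s^*},\rho]$ and use (9). Since $M$ is large, some such $t$ satisfies $|Y|\le M^{3+I}W(t)$.

Choose $s$ with $M^{-s-1}<t\le M^{-s}$, so that $b\le s\le s^*-1$. A square of points of side $M^{-s}$ meets $O(1)$ cells of type $(i+s,j)$. A square of line parameters of that side meets $O(1)$ cells of type $(i,j+s)$, because rounding $\theta$ at scale $M^{-s}$ changes $y-\theta x$ by at most $M^{-s}$. Therefore
$$W(t)=O\big(M^{3(s+1)/2+[h(i+s,j)+h(i,j+s)]/2}\big),$$
which proves the lemma. ∎

### 6.3 Proof of Theorem 12

Run the walk of Lemma 15 with active set $\{r\ge b\}$ and the steps given by Lemma 17. It makes at most $m/b$ moves and stops with $-b-1\le r<b$. In particular, $i+j\le2m$ throughout. Define
$$V(i,j)=m-i-j+\frac r3=\frac43m-\frac43i-\frac53j .$$
A move of length $s$ decreases $V$ by exactly $\frac32s$ in expectation, matching the term $\frac32s$ in Lemma 17. At the stopping site, Lemma 16 gives $h-V\le3(b+1)$. Hence
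$$h(0,0)\le\frac43m+3(b+1)+\frac{5m}b+\sum_{\mathcal A}p(i,j)I(i,j).$$
By (6), Cauchy–Schwarz and Lemma 15, the last sum is at most
$$b^2\sum_{j}\max_{i:(i,j)\in\mathcal A}p(i,j)\le b^2\Big((m+1)\sum_{\mathcal A}p(i,j)^2\Big)^{1/2}=b^2\,o(m).$$

Choose $b$ large and then $m$ large, in terms of $\varepsilon$, so that $1+h(0,0)\le(\frac43+\varepsilon)m$. There is only one $(0,0)$-cell, and uniformization cost a factor of at most $M$. The original set thus has size at most $M^{(4/3+\varepsilon)m}\le(2^m/\delta)^{4/3+\varepsilon}$. ∎

## 7 Conclusion

With three or more outputs, the improvement guarantee of [1] cannot be made independent of the divergence at a constant cost as orbits grow. For globally smooth generators and at least nine outputs, the optimal cost is of order $\kappa^{3/4}$, and orbit averaging attains it. For three outputs and generators that are smooth away from the boundary, the optimal cost is $\kappa^{4/7+o(1)}$. It is attained by selecting a baseline prediction, and averaging is polynomially worse.

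We have not determined the exponent for globally smooth generators with $3\le d\le8$. For smoothness away from the boundary with $d\ge4$, the two exponents in Theorem 6 differ by $2/(d(3d-2))$.

## Appendix A. Proofs of the Incidence Tools

### A.1 Uniformization

*Proof of Lemma 13.* Classify each element by the dyadic sizes of its $K$ parts. Some class has at least $|X|/L^K$ elements. For partition $u$, the parts meeting this class have original sizes in some interval $[n_u,2n_u)$, so there are at most $|X|/n_u$ of them.

Starting from this class, repeatedly empty any part of partition $u$, for any $u$, that has fewer than $n_u/(2KL^K)$ remaining elements. Each part is emptied at most once, so at most $|X|/(2L^K)$ elements are removed. Every surviving part of partition $u$ has size between $n_u/(2KL^K)$ and $2n_u$. ∎

### A.2 The high–low inequality

*Proof of Lemma 14.* Write $(\theta_\omega,c_\omega)$ for the slope and intercept of $\omega$, and put
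$$G(x,y)=\sum_{\omega\in A}\psi\big((y-\theta_\omega x-c_\omega)/t\big).$$
By Cauchy–Schwarz, it suffices to prove $\sum_Q\sup_Q|G|^2=O(t^{-1}|A|n_L(t))$, where $Q$ ranges over the grid squares of side $t$ meeting $[0,1)^2$. The one-dimensional Sobolev inequality, applied in each variable, gives
$$\sup_Q|G|^2\le Ct^{-2}\sum_{a,b\in\{0,1\}}\int_Q|t^{a+b}\partial_x^a\partial_y^bG|^2 .$$
Each scaled derivative is a sum, with coefficients in $[-1,1]$, of functions $f_\omega=\psi_1((y-\theta_\omega x-c_\omega)/t)$, where $\psi_1\in\{\psi,\psi',\psi''\}$ has integral zero.

Fix a smooth compactly supported $\chi\ge\mathbf 1_{[0,2]}$. For two lines whose slopes differ by $\beta$ and whose intercepts differ by $\gamma$,
$$\iint\chi(x)f_\omega f_{\omega'}\,dy\,dx=t\int\chi(x)\,\Psi\big((\beta x+\gamma)/t\big)\,dx,$$
where $\Psi$ is the autocorrelation of $\psi_1$. The function $\Psi$ is even and has integral zero, so it is the second derivative of a compactly supported function. Two integrations by parts, or the trivial bound when $|\beta|\le t$, show that the expression is $O(t(1+|\beta|/t)^{-3})$. It vanishes unless $|\gamma|=O(t+|\beta|)$.

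For fixed $\omega$ and each integer $u\ge0$, at most $O((u+1)n_L(t))$ contributing lines have $ut\le|\beta|<(u+1)t$. The absolute values of the inner products with $f_\omega$ therefore sum to $O(t\,n_L(t))$. Summing over $\omega\in A$ and multiplying by $t^{-2}$ gives the required bound. ∎
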